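# Finding Heavy Fourier Coefficients in Almost Linear Time under Every Product Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded function of $d$ variables has at most $\theta^{-2}$ coefficients of magnitude $\theta$ or more in any orthonormal system. Under the uniform distribution on the Boolean cube, Levin's algorithm finds them with $\tilde O(d\,\theta^{-2})$ membership queries in $\tilde O(d^2\theta^{-2})$ time. We show that almost the same bounds hold under every product distribution, discrete or continuous. For any orthonormal product system with $p$ functions per coordinate and any fixed $\eta>0$, our algorithm makes $\tilde O(d\,\theta^{-2-\eta})$ nonadaptive queries and runs in $\tilde O(d^2p\,\theta^{-2-\eta})$ time. The exponent $2$ is optimal, and the bounds do not depend on the biases or on the sup norms of the basis functions. Earlier algorithms for product distributions follow the Kushilevitz–Mansour search, whose standard cost is $\theta^{-6}$. As a consequence, $s$-sparse polynomials can be learned agnostically in time almost linear in $s$.

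## 1 Introduction

This paper studies the problem of locating the large coefficients of a function that can be evaluated at chosen points. There are exponentially many coefficients, but at most $\theta^{-2}$ of them reach magnitude $\theta$. One would like the running time to be close to that number, since the problem is the inner loop of several algorithms:

- Decision trees are learned from queries by collecting their large Fourier coefficients (Kushilevitz and Mansour, 1993).
- DNF learners call such a routine repeatedly, with $\theta$ inversely polynomial in the size of the formula (Jackson, 1997; Feldman, 2012).
- Sparse approximation of a multivariate function begins by identifying its dominant terms in a product basis (Choi et al., 2021).

For the uniform distribution on $\{-1,1\}^d$ the problem is well understood. Goldreich and Levin (1989) and Kushilevitz and Mansour (1993) solved it in polynomial time. The standard bound for the latter algorithm is $\tilde O(d^2\theta^{-6})$ (see Feldman, 2012). Levin (1993) found a method with only quadratic dependence on $1/\theta$, and Bshouty et al. (2004) and Feldman (2007) developed it into faster DNF learners. The method uses the fact that exponentially many characters collapse to a few when they are restricted to a small subgroup. Sparse Fourier transforms on $\mathbb Z_n^d$ likewise work with group characters (Bringmann et al., 2023; Cheraghchi and Lyu, 2026).

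The slower Kushilevitz–Mansour search needs no group. It was extended to product distributions by Bellare (1991), Jackson (1997) and Kalai et al. (2009), and to Bayesian networks by Heidari and Khardon (2025). For bounded orthonormal product bases, Choi et al. (2021) compute $s$-term approximations from about $s^3$ samples in about $s^5$ time. Their bounds also contain the fourth power of a sup-norm bound on the basis. Their guarantee is of a different type from ours, since one sample set serves all functions and the error is measured against the tail.

These results leave open whether Levin's running time is possible without group structure. To our knowledge, the question was unresolved even for independent biased bits.

We answer it for all product distributions, up to a factor $\theta^{-\eta}$ and logarithms. The algorithm is built in three steps. We first give a search that is slow but uses nearly the optimal number of queries. We then use it recursively to correct coarse estimates, which gives almost linear time when the basis functions are arranged in a shallow tree. Finally, we show that any list of candidate indices splits into a few pieces, each of which forms a shallow tree once the coordinates are reordered and grouped.

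Several ingredients are borrowed. Searching over prefixes is due to Goldreich and Levin and to Kushilevitz and Mansour. Dividing work among dyadic scales goes back to Levin (1987). One step uses multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), and our random blocks are a variant of color coding (Alon et al., 1995). Cutting an irregular index set into a few pieces, each of which suits a fast recursive routine after a permutation, was used for graph sampling by Yun and Vishwanathan (2012).

### 1.1 Notation and Preliminaries

Let $\mu=\mu_1\times\cdots\times\mu_d$ be a product of arbitrary probability measures. For each coordinate $c$, let $\psi_{c,0},\dots,\psi_{c,p-1}$ be real functions that are orthonormal in $L^2(\mu_c)$. They need not be bounded or complete. For $\alpha\in[p]^d$, where $[p]=\{0,\dots,p-1\}$, put
$$\psi_\alpha(x)=\prod_{c=1}^d\psi_{c,\alpha_c}(x_c),\qquad \hat f(\alpha)=\mathbb E_\mu[f\psi_\alpha].$$
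The biased Fourier basis and the Hermite, Legendre and Chebyshev systems are examples. The unknown function $f$ is measurable and takes values in $[-1,1]$.

An arithmetic operation, a one-dimensional random draw and an evaluation of one $\psi_{c,a}$ each take unit time. A query to $f$ takes time $d$. Logarithms are to base 2. The notation $\tilde O$ hides powers of $\log(2dp/(\theta\delta))$, where $\delta$ is the failure probability, and these powers may depend on the fixed constant $\eta\in(0,1)$. Vectors are stored as lists of their nonzero entries.

**Definition 1.** Let $\|g\|_2\le1$. A vector $a$ is an *$\varepsilon$-sketch* of $g$ if $\|a-g\|_\infty\le\varepsilon$, and $|g_v|\ge\varepsilon/4$ whenever $a_v\ne0$.

An $\varepsilon$-sketch has at most $16/\varepsilon^2$ nonzero entries. It satisfies $|a_v|\le5|g_v|$, and hence $\|a\|_2\le5$. Let $\mathrm{Trim}_\varepsilon$ set to zero all entries of magnitude below $\varepsilon/2$. If $\|a-g\|_\infty\le\varepsilon/4$, then $\mathrm{Trim}_\varepsilon(a)$ is an $\varepsilon$-sketch of $g$.

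We prove time bounds on the event that an algorithm succeeds. Halting the algorithm when it exceeds its bound makes them worst-case bounds.

## 2 Tree Systems

The recursion needs a slightly more general object than a product basis. Let $x_1,\dots,x_N$ be independent random variables, and write $x_{\le j}$ and $x_{>j}$ for the first $j$ of them and the rest.

**Definition 2.** A *tree system* is a finite rooted tree $T$ with all leaves at depth $N$, together with a function $\phi_v(x_j,x_{>j})$ for each vertex $v$ at each depth $j\ge1$. For every fixed $x_{>j}$, the functions of siblings at depth $j$ must be orthonormal in $x_j$. We write $\Psi_v$ for the product of the functions on the path to $v$, with $\Psi_{\rm root}=1$.

For fixed $x_{>j}$, the functions $\Psi_v$ at depth $j$ are orthonormal. To see this, integrate $\Psi_v\Psi_{v'}$ over $x_1,x_2,\dots$ in that order. Each common ancestor contributes 1, and the first pair of distinct siblings contributes 0.

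The subtree $T_v$ below a vertex at depth $j$ is a tree system in $x_{>j}$. The first $j$ levels of $T$ form a tree system in $x_{\le j}$ once $x_{>j}$ is fixed. A product system is the case of the complete $p$-ary tree of depth $d$.

Let $W$ bound the time needed to draw or query a point, to evaluate the functions along one path, and to list and evaluate the children of one vertex. In particular, a vertex has at most $W$ children.

We allow the oracle $h(z,x)$ to take an auxiliary random argument $z$, which the algorithm draws independently of $x$. Call $h$ *admissible* if $\mathbb E_z\,h(z,x)^2\le1$ for every $x$. For $v$ at depth $j$, define
$$g_v(y)=\mathbb E[\,h\,\Psi_v\mid x_{>j}=y\,].$$
For a leaf $w$ the quantity $g_w$ is a number, and our goal is to sketch the vector of these numbers. If $h$ is admissible, then for every $y$ and every leaf $w$ below $v$,
$$\sum_{v'\text{ at depth }j}g_{v'}(y)^2\le1,\qquad \mathbb E[(h\Psi_v)^2\mid x_{>j}=y]\le1,\qquad \mathbb E\,g_v(x_{>j})^2\ge g_w^2. \tag{1}$$
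The first inequality is Bessel's. The second follows by averaging over $z$ first. The third is Cauchy–Schwarz, because $g_w$ is the inner product of $g_v$ with a basis function of $T_v$.

### 2.1 Searching

By (1), each ancestor $v$ of a heavy leaf has $\mathbb E g_v^2\ge\theta^2$. The usual search estimates this mean to within about $\theta^2$, which takes $\theta^{-4}$ queries.

We look instead for a single point $y$ at which $g_v(y)$ is large. For some $i$, the event $|g_v(y)|\ge2^{-i}$ has probability roughly $4^i\theta^2$ or more. Recognizing this event takes about $4^i$ queries, so each scale costs about $\theta^{-2}$ queries.

Algorithm 1 has a confidence parameter $\sigma\ge1$. It uses a subroutine $\mathrm{Est}(C,y,\varepsilon)$, which is meant to return an $\varepsilon$-sketch of $(g_v(y))_{v\in C}$.

**Algorithm 1: Search$(T,h,\theta)$**

1. Set $I=\lceil\log(2/\theta)\rceil$ and $C_0=\{\text{root}\}$.
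2. For each round $j=0,\dots,N$:
   - For $i=1,\dots,I$, draw $n_i=\lceil6I\sigma/(4^i\theta^2)\rceil$ independent copies $y$ of $x_{>j}$, and call $\mathrm{Est}(C_j,y,2^{-i-1})$ on each.
   - Let $L_j$ be the union of the supports returned. If it is empty, return 0.
   - Let $C_{j+1}$ be the set of children of $L_j$.
3. Return $\mathrm{Est}(L_N,\emptyset,\theta)$, extended by zero to the other leaves.

**Lemma 3 (Search).** Let $h$ be admissible and $\theta\le1/2$. In each round, the sum of $\varepsilon^{-2}$ over the calls to Est is $O(I^2\sigma\theta^{-2})$. Outside an event of probability at most $(N+1)\theta^{-2}e^{-\sigma}$, the following holds. If every call returns a correct sketch, then $|L_j|=O(I^2\sigma\theta^{-2})$ for all $j$, and the output is a $\theta$-sketch.

*Proof.* See Appendix A. ∎

The simplest Est draws $O(\sigma/\varepsilon^2)$ copies of $(z,x_{\le j})$. It estimates every $g_v(y)$, $v\in C$, by a median of means from these same points, and then applies $\mathrm{Trim}_\varepsilon$. We call the resulting search **Slow**.

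**Lemma 4 (Slow Search).** Let $h$ be admissible, and let $\lambda\ge2$ bound $N$, $\log|T|$, $\log(1/\theta)$ and $\log(1/\delta)$. For a suitable $\sigma=O(\lambda)$, Slow makes $\lambda^{O(1)}\theta^{-2}$ queries. They depend on its coins, on $\lambda$ and $\theta$, and on the probability spaces, but not on $h$, the shape of $T$ or the functions $\phi_v$. If all the answers are zero, the output is zero. With probability at least $1-\delta$, once the queries are drawn and answered:

1. Slow returns a $\theta$-sketch in time $\lambda^{O(1)}W\theta^{-4}$.
2. It stops in round 0, after time $\lambda^{O(1)}\theta^{-2}$, unless $|\mathbb E_z h(z,x)|\ge\theta/32$ at one of the queried points $x$.

*Proof.* See Appendix A. ∎

## 3 Speeding up the Search

Now let the oracle be a function $f(x)\in[-1,1]$, and let $\theta=2^{-m}$. We reduce accuracy $2^{-m}$ to accuracy $2^{-k}$, where $k=m-b$ for a step size $b$.

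A coarse sketch at depth $i-1$ predicts the coarse sketch at depth $i$. The prediction errors telescope to the error of the coarse sketch at the leaves. Each prediction error is small, so Slow only has to analyze it to a relative accuracy of about $2^{-b}$. Moreover, the queries of Slow do not depend on the tree, so one set of queries serves all vertices at a given depth.

For $1\le i\le N$ and $1\le\ell\le k$, fix coins for a recursive run on the first $i$ levels of $T$ with accuracy $2^{-\ell}$. Let $(H^\ell_v(y))_v$ be the output of that run when $x_{>i}$ is fixed to $y$. The same coins are used for every $y$. By convention $H^0_v=0$ for all $v$, and $H^\ell_{\rm root}=f$ for $\ell\ge1$.

Let $\xi=(\xi_{\ell,t})$ consist of independent copies of $x_i$, for $1\le\ell\le k$ and $1\le t\le4^{k-\ell}$. For a vertex $v$ at depth $i$ with parent $u$, define
$$D_v(\xi,y)=\sum_{\ell=1}^k\frac1{4^{k-\ell}}\sum_{t=1}^{4^{k-\ell}}\big(H^\ell_u-H^{\ell-1}_u\big)(\xi_{\ell,t},y)\;\phi_v(\xi_{\ell,t},y)\;-\;H^k_v(y). \tag{2}$$
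The double sum is an unbiased estimate of the prediction $\mathbb E_{x_i}[H^k_u\phi_v]$. We regard $D_v$ as an oracle for $T_v$ with auxiliary argument $\xi$.

**Algorithm 2: Fast$(T,f,m)$**

1. If $m\le b$, return $\mathrm{Slow}(T,f,2^{-m})$.
2. Set $k=m-b$, $M=4\sqrt m\,2^{-k}$ and $\theta'=2^{-m}/(4NM)$. Fix the coins that define $H$.
3. Set $a=(H^k_w)_{w\text{ a leaf}}$.
4. For $i=1,\dots,N$:
   - Draw fresh coins for one run of Slow with accuracy $\theta'$ in the variables $(\xi,x_{>i})$.
   - At each of its queries, compute the sparse vector of all $D_v$ with $v$ at depth $i$.
   - For each $v$ that received a nonzero value, add $M\cdot\mathrm{Slow}(T_v,D_v/M,\theta')$ to $a$. Use the same coins for every $v$.
5. Return $\mathrm{Trim}_{2^{-m}}(a)$.

We write $\Gamma$ for any factor of the form
$$\Gamma=\lambda^{O(1)}\,2^{O(\sqrt{\log(1/\theta)\log\lambda})},$$
where the constants are absolute. By the inequality of arithmetic and geometric means, $\Gamma\le\theta^{-\eta}\lambda^{O(1/\eta)}$ for every $\eta\in(0,1)$.

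**Theorem 5 (Fast Search).** Let $\theta=2^{-m}$ with $m\ge1$, and let $\lambda\ge2$ bound $N\ge 1$, $\log|T|$, $m$ and $\log(1/\delta)$. For suitable parameters, Fast makes $\theta^{-2}\Gamma$ queries, which do not depend on $f$, the shape of $T$ or the functions $\phi_v$. With probability at least $1-\delta$, it returns a $\theta$-sketch in time $W\theta^{-2}\Gamma$.

*Proof.* See Appendix A. ∎

## 4 Partitioning Algorithm

Applied directly to a product system, Theorem 5 has $\lambda\ge d$ and loses a factor $d^{O(1/\eta)}$. To avoid this loss, we run Algorithm 1 on the outside and use Fast only to implement Est. At that point the candidates form an explicit list, and any list can be split into a few shallow trees.

Let $C\subseteq[p]^n$, where $n\le d$ and $|C|\le K$. Put
$$\kappa=\ln(8dK),\qquad\gamma=\frac1{20\kappa^3},\qquad N=2+\lceil4\kappa/\gamma\rceil=O(\kappa^4).$$
Set $t_0=0$, $t_N=\infty$, and $t_j=(1+\gamma)^{j-1}/(8d)$ for $1\le j<N$. Give each of the $n$ coordinates an independent exponential clock of mean 1. Block $B_j$ consists of the coordinates whose clocks fall in $(t_{j-1},t_j]$.

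For $\alpha\in C$, let $\mathrm{rep}_j(\alpha)$ be the lexicographically first member of $C$ that agrees with $\alpha$ on $B_1\cup\dots\cup B_{j-1}$. Say that the blocks *cover* $\alpha$ if, for every $j$, the strings $\alpha$ and $\mathrm{rep}_j(\alpha)$ differ in at most one coordinate of $B_j$.

Two strings that agree on all earlier blocks are likely to be close. The next block is small compared with the union of the earlier ones, so it rarely contains two of their differences.

**Lemma 6 (Covering).** Each $\alpha\in C$ is covered with probability at least $1/2$.

*Proof.* See Appendix A. ∎

Any set of covered strings defines a tree system of depth $N$, whose $j$-th variable is the tuple of coordinates in $B_j$. The vertices at depth $j$ are the restrictions of the strings to the first $j$ blocks, and
$$\phi_v=\prod_{c\in B_j}\psi_{c,v_c}.$$
An empty product is 1. Siblings are orthonormal, and the leaf $\alpha$ has $\Psi_\alpha=\psi_\alpha$.

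All children of a vertex share one representative, and each differs from it in at most one coordinate of the block. There are therefore at most $dp$ children. Prefix and suffix products of the representative's factors evaluate all of them in time $O(dp)$. Thus $W=O(dp+N)$.

**Algorithm 3: Heavy coefficients under a product distribution**

Run Algorithm 1 on the complete $p$-ary tree of depth $d$. Let $K=O(pI^2\sigma\theta^{-2})$ be the bound on the candidate lists that follows from Lemma 3, and abort if a list exceeds it. Implement Est as follows.

1. Once for each list $C$, draw $R=\lceil\log K+\sigma\rceil$ independent block partitions. Assign each $\alpha\in C$ to the first partition that covers it, and abort if there is none. Build the tree systems $T_1,\dots,T_R$ of the resulting pieces.
2. To answer $\mathrm{Est}(C,y,2^{-\ell})$, run $\mathrm{Fast}(T_r,f(\cdot,y),\ell)$ on each piece and concatenate the outputs.

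**Theorem 7 (Main Theorem).** Let $\theta\le1/2$ be a power of two, let $\delta\in(0,1)$, and put $\lambda=\log(2dp/(\theta\delta))$. For every product measure, every orthonormal product system and every $f$ with values in $[-1,1]$, Algorithm 3 with a suitable $\sigma=O(\lambda)$ returns a $\theta$-sketch of $\hat f$ with probability at least $1-\delta$. It makes
$$d\,\theta^{-2}\Gamma=\tilde O(d\,\theta^{-2-\eta})$$
nonadaptive queries and runs in time
$$d^2p\,\theta^{-2}\Gamma=\tilde O(d^2p\,\theta^{-2-\eta}).$$

*Proof.* See Appendix A. ∎

Other values of $\theta$ are handled by rounding down to a power of two.

### 4.1 Optimality

Already on the uniform cube, $\Omega(d\,\theta^{-2})$ queries are necessary when $2^{-d/4}\le\theta\le1/8$. This is a standard argument (cf. Adcock and Cleve, 2002), which we recall in Appendix C. Writing down that many queries takes time $\Omega(d^2\theta^{-2})$. For constant $p$, both bounds of Theorem 7 are therefore optimal in our cost model, up to the factor $\Gamma$.

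### 4.2 Handling Dependent Coordinates

Only the partitioning step reorders coordinates. Theorem 5 therefore also applies to distributions given by the chain rule, such as Bayesian networks and autoregressive models.

Suppose that $y_d,\dots,y_1$ are generated in turn by $y_j=F_j(x_j,y_{>j})$, where the seeds $x_j$ are independent. For each $y_{>j}$, let the functions $\psi_{j,a}(\cdot\mid y_{>j})$, $a\in[p]$, be orthonormal for the conditional law of $y_j$. For Boolean Bayesian networks, their products form the basis used by Heidari and Khardon (2025). Assume that $F_j$ and $\psi_{j,a}$ can be evaluated in unit time.

**Corollary 8.** In this setting, the coefficients of any $f$ with values in $[-1,1]$ can all be estimated to within $\theta$, with probability at least $1-\delta$, in time $\tilde O(d^{O(1/\eta)}p\,\theta^{-2-\eta})$.

*Proof.* As functions of the seeds, the $\psi_{j,a}$ form a tree system on the complete $p$-ary tree. It has $N=d$, $W=O(dp)$ and $\log|T|=O(d\log 2p)$. Apply Theorem 5. ∎

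## 5 Applications

### 5.1 Learning Sparse Polynomials

Let $\mathrm{OPT}_s$ be the least value of $\mathbb E_\mu(f-P)^2$ over linear combinations $P$ of $s$ functions $\psi_\alpha$, where $2s\le p^d$.

**Corollary 9.** Let $\varepsilon\in(0,1)$. For any $f$ with values in $[-1,1]$, one can find a $2s$-sparse $P$ with $\mathbb E_\mu(f-P)^2\le\mathrm{OPT}_s+\varepsilon$, with probability at least $1-\delta$, in time $\tilde O(d^2p\,(s/\varepsilon)^{1+\eta})$.

*Proof.* Compute $a$ with $\|a-\hat f\|_\infty\le\theta=\sqrt{\varepsilon/(10s)}$. Let $U$ index the $2s$ entries of largest magnitude, padding with zero entries if necessary. Put $P=\sum_{\alpha\in U}a_\alpha\psi_\alpha$ and $\beta=\min_{\alpha\in U}|a_\alpha|$.

Let $S$ be an optimal support of size $s$, and let $u=|S\setminus U|$. Then $|U\setminus S|=s+u\ge2u$. The excess error is
$$\sum_{U}(a_\alpha-\hat f(\alpha))^2+\sum_{S\setminus U}\hat f(\alpha)^2-\sum_{U\setminus S}\hat f(\alpha)^2\le2s\theta^2+u\big[(\beta+\theta)^2-2(\beta-\theta)_+^2\big].$$
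The bracket is at most $8\theta^2$, so the excess is at most $10s\theta^2=\varepsilon$. ∎

### 5.2 Coefficients of Low Degree

Learning algorithms often need only those $\alpha$ that have at most $r$ nonzero entries, with $r$ logarithmic. The number of queries is then polylogarithmic in $d$, as in the uniform-distribution result of Feldman (2007).

**Corollary 10.** With $\lambda$ as in Theorem 7, all such coefficients can be estimated to within $\theta$, with probability at least $1-\delta$, from $\theta^{-2-\eta}(r\lambda)^{O(1/\eta)}$ nonadaptive queries. The running time is $dp\,\theta^{-2-\eta}(r\lambda)^{O(1/\eta)}$.

*Proof.* Assign the coordinates to $r^2$ blocks uniformly at random. A given $\alpha$ has at most one nonzero entry in each block with probability at least $1/2$. Hence, with probability at least $1-\delta/2$, each such $\alpha$ has this property in at least one of $O(r\lambda)$ independent assignments.

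For one assignment, the strings with this property form a tree system with $N=r^2$, $\log|T|=O(r^2\lambda)$ and $W=O(dp+r^2)$. The tree need not be stored. Apply Theorem 5 to each assignment, and take the estimate of $\hat f(\alpha)$ from the first assignment that suits $\alpha$. ∎

## 6 Conclusion

The heavy coefficients of a bounded function can be found under any product distribution at almost the cost that Levin's algorithm achieves on the uniform cube. The same exponent of $1/\theta$ holds for Bayesian networks, with a larger polynomial in the dimension.

Our guarantee is additive, and the hidden powers of the logarithm are large. It remains open whether $\Gamma$ can be replaced by a fixed power of $\lambda$, and whether the exponent of $d$ in Corollary 8 can be made independent of $\eta$.

## A Technical Proofs

### Proof of Lemma 3

Since $4^I<16/\theta^2$, we have
$$\sum_i n_i4^i\le6I^2\sigma\theta^{-2}+\sum_i4^i=O(I^2\sigma\theta^{-2}).$$
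This proves the first claim. The bound on $|L_j|$ follows, because an $\varepsilon$-sketch has at most $16/\varepsilon^2$ nonzero entries.

Fix a leaf $w$ with $|g_w|>\theta$, and let $v$ be its ancestor at depth $j$. By (1), $|g_v|\le1$. Hence, pointwise,
$$g_v^2\le4^{-I}+\sum_{i=1}^I4^{1-i}\,\mathbf 1\{|g_v|\ge2^{-i}\}.$$
We also have $\mathbb Eg_v^2\ge\theta^2$ and $4^{-I}\le\theta^2/4$. Taking expectations shows that some $i$ satisfies
$$\Pr\big[|g_v|\ge2^{-i}\big]\ge\frac{3\cdot4^i\theta^2}{16I}\ge\frac{4^i\theta^2}{6I}.$$
Except with probability $e^{-\sigma}$, one of the $n_i$ points drawn for round $j$ has $|g_v(y)|\ge2^{-i}$. Take a union bound over the $N+1$ rounds and the at most $\theta^{-2}$ such leaves.

At such a point, any $2^{-i-1}$-sketch is nonzero at $v$. Thus $v\in C_j$ implies $v\in L_j$, and by induction $w\in L_N$. Every leaf outside $L_N$ therefore has $|g_w|\le\theta$, so the final output is a $\theta$-sketch. ∎

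### Proof of Lemma 4

By (1) and Lemma 11, a call to Est estimates all its entries to within $\varepsilon/4$, except with probability $|T|e^{-\sigma}$. It then returns an $\varepsilon$-sketch. There are $O((N+1)I^2\sigma\theta^{-2})$ calls. Taking $\sigma$ to be a large constant multiple of $\lambda$ makes the total failure probability, including that of Lemma 3, at most $\delta$.

The number of samples in a call depends only on $\sigma$ and $\varepsilon$, and the samples come from the underlying measures. All queries can therefore be drawn in advance, and Lemma 3 bounds their number. If every answer is zero, then $L_0$ is empty and the output is zero.

In round $j\ge1$, one sample is processed in time $O(W|L_{j-1}|)$. In the final call it is processed in time $O(W|L_N|)$. Together with the bound on the lists, this gives claim 1.

In round 0 no basis function is evaluated, and $g_{\rm root}(x)=\mathbb E_zh(z,x)$. Every accuracy used in that round is at least $2^{-I-1}>\theta/8$. A correct sketch is thus nonzero only if $|g_{\rm root}(x)|\ge\theta/32$, which gives claim 2. ∎

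### Proof of Theorem 5

We may assume that $\lambda$ exceeds a large absolute constant. Fix $b=\lceil\sqrt{m\log\lambda}\rceil$ using the initial value of $m$. Give every run of Slow the failure probability $\delta'=2^{-\lambda^3}$.

Consider a call with $m>b$. Here $\theta'=2^{-b}/(16N\sqrt m)$. Lemma 4, with $\lambda^3$ in place of $\lambda$, shows that a run of Slow in step 4 makes $Q=\lambda^{O(1)}4^b$ queries.

**Subcalls.** By a *subcall of level $\ell$* we mean one evaluation of the vector $H^\ell$ at one depth and one point. At depth 0 this is a single query. Computing (2) for all $v$ at one point $(\xi,y)$ uses subcalls whose values of $4^\ell$ sum to at most $(2k+1)4^k$. Hence
$$\sum_{\text{subcalls}}4^\ell\le4^k+NQ(2k+1)4^k\le\lambda^{O(1)}4^m. \tag{3}$$
The points at which subcalls are made depend only on the coins of Slow. By induction, the queries to $f$ do not depend on $f$ or on the tree.

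**Idealized sketches.** The function $H^\ell$ may be wrong at some points. At each depth $i\ge1$ and for each $\ell\ge1$, define $\bar H^\ell(y)$ to be $H^\ell(y)$ if this is a $2^{-\ell}$-sketch of $g(y)$, and $\mathrm{Trim}_{2^{-\ell}}(g(y))$ otherwise. Put $\bar H=H$ at the root and for $\ell=0$. Then, at every depth and every point,
$$\|\bar H^\ell(y)-g(y)\|_\infty\le2^{-\ell},\qquad\|\bar H^\ell(y)\|_2\le5. \tag{4}$$
Define $\bar D_v$ by (2), with $\bar H$ in place of $H$. Once the coins of step 2 are fixed, these are fixed functions.

**The oracles are admissible.** Let $v$ be at depth $i$ with parent $u$. In expectation, the sum over $\ell$ in (2) telescopes:
$$\mathbb E_\xi\bar D_v(\xi,y)=\mathbb E_{x_i}\big[\bar H^k_u(x_i,y)\,\phi_v(x_i,y)\big]-\bar H^k_v(y). \tag{5}$$
We have $g_v=\mathbb E_{x_i}[g_u\phi_v]$ and $\mathbb E_{x_i}|\phi_v|\le1$. By (4), the mean (5) therefore has magnitude at most $2\cdot2^{-k}$.

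Also by (4), $|\bar H^\ell_u-\bar H^{\ell-1}_u|\le3\cdot2^{-\ell}$. The $\xi_{\ell,t}$ are independent and $\mathbb E_{x_i}\phi_v^2=1$, so
$$\operatorname{Var}_\xi\bar D_v\le\sum_{\ell=1}^k\frac{9\cdot4^{-\ell}}{4^{k-\ell}}=9k\,4^{-k}.$$
Thus $\mathbb E_\xi\bar D_v^2\le(9k+4)4^{-k}\le M^2$ for every $y$, and $\bar D_v/M$ is admissible.

Bessel's inequality among the children of each $u$, together with (4) and (5), also gives
$$\sum_{v\text{ at depth }i}\big(\mathbb E_\xi\bar D_v(\xi,y)\big)^2\le(5+5)^2=100. \tag{6}$$

**The good event.** Let $G$ be the event that both of the following hold:

- Every subcall at positive depth and level returns a correct sketch within its time bound.
- For every non-root vertex $v$, the run of Slow on $(T_v,\bar D_v/M)$, with the coins drawn in step 4, satisfies both claims of Lemma 4.

On $G$, the computed values of $D_v$ equal those of $\bar D_v$. If they are all zero, Slow would return zero, so skipping $v$ changes nothing. The algorithm therefore behaves exactly as if it had run Slow on every $\bar D_v/M$.

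**Correctness on $G$.** Fix a leaf $w$, with path $w_0,\dots,w_N=w$ from the root. Put
$$c_i=\mathbb E\Big[\bar H^k_{w_i}(x_{>i})\prod_{j>i}\phi_{w_j}\Big].$$
Then $c_0=g_w$, because $\bar H^k_{\rm root}=f$, and $c_N=\bar H^k_w$. By (5), the coefficient of $\bar D_{w_i}$ at the leaf $w$ of $T_{w_i}$ equals $c_{i-1}-c_i$.

Step 3 sets $a_w=c_N$. Iteration $i$ of step 4 adds $c_{i-1}-c_i$, up to an error of at most $M\theta'$. Hence
$$|a_w-g_w|\le NM\theta'=2^{-m}/4,$$
and step 5 returns a $2^{-m}$-sketch.

**Cost on $G$.** By (3), the subcalls return $\lambda^{O(1)}4^m$ nonzero entries in total. Each entry contributes to at most $W$ of the values $D_v$. A vertex can be named by $\lambda^{O(1)}$ bits. Drawing the points, forming the contributions and sorting them by vertex therefore takes time $\lambda^{O(1)}W4^m$.

Slow is started for at most $\lambda^{O(1)}W4^m$ vertices, and round 0 costs $\lambda^{O(1)}4^b$ for each. By Lemma 4, a run continues past round 0 only if
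$$|\mathbb E_\xi\bar D_v(\xi,y)|\ge M\theta'/32=2^{-m}/(128N)$$
at one of $Q$ points $y$. By (6), this holds for at most $100\,Q(128N)^24^m$ vertices at each depth. Each such run takes time $\lambda^{O(1)}W16^b$. The total work outside the subcalls is thus $\lambda^{O(1)}W4^m64^b$.

Let $q(m)$ and $\tau(m)$ bound the queries and the time of a successful call of any level $\ell\le m$, each divided by $4^\ell$. For an absolute constant $c$, inequality (3) gives
$$q(m)\le\lambda^c\,q(m-b),\qquad\tau(m)\le\lambda^c\big(\tau(m-b)+W64^b\big).$$
For $m\le b$, Lemma 4 gives $q(m)\le\lambda^c$ and $\tau(m)\le\lambda^cW4^b$. Hence
$$q(m)\le\lambda^{c\lceil m/b\rceil},\qquad\tau(m)\le(2\lambda^c)^{\lceil m/b\rceil}\,W64^b.$$
With our choice of $b$, these are at most $\Gamma$ and $W\Gamma$ respectively.

**Probability of $G$.** Let $\delta_m$ bound the failure probability of a call of level at most $m$. For $m\le b$ we have $\delta_m\le\delta'$.

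Now let $m>b$. Conditioned on the coins of Slow, each subcall is a run on a fixed input, and fails with probability at most $\delta_{m-b}$. Conditioned instead on the coins of step 2, each $\bar D_v/M$ is a fixed admissible oracle, and Slow fails on it with probability at most $\delta'$. A union bound, which is unaffected by the sharing of coins, gives
$$\delta_m\le\lambda^{O(1)}4^m\,\delta_{m-b}+|T|\,\delta'\le2^{O(\lambda)}(\delta_{m-b}+\delta').$$
The recursion has depth at most $\lambda$. Therefore $\delta_m\le2^{O(\lambda^2)-\lambda^3}\le2^{-\lambda}\le\delta$. ∎

### Proof of Lemma 6

We consider four events, each of probability at most $1/8$.

1. *$B_1$ is nonempty.* This has probability at most $d\,t_1=1/8$.

2. *$B_N$ is nonempty.* Since $\ln(1+\gamma)\ge\gamma/2$, we have $t_{N-1}\ge e^{2\kappa}/(8d)\ge\kappa$. The probability is at most $de^{-\kappa}\le1/8$.

3. *For some $\alpha'\in C$ at Hamming distance $\Delta\ge1$ from $\alpha$, all $\Delta$ differing coordinates have clocks above $\kappa/\Delta$.* For one $\alpha'$ this has probability $e^{-\kappa}$. The total is at most $Ke^{-\kappa}\le1/8$.

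4. *For some $2\le j\le N-1$, the distance $\Delta_j$ from $\alpha$ to $\mathrm{rep}_j(\alpha)$ satisfies $\Delta_jt_{j-1}\le\kappa$, and $B_j$ contains two of the differing coordinates.* Condition on $B_1,\dots,B_{j-1}$, which determine $\mathrm{rep}_j(\alpha)$. By memorylessness, the remaining coordinates fall in $B_j$ independently, each with probability at most $t_j-t_{j-1}=\gamma t_{j-1}$. The probability for one $j$ is thus at most $(\gamma\kappa)^2/2$. There are at most $5\kappa/\gamma$ values of $j$, so the total is at most $5\gamma\kappa^3/2=1/8$.

Suppose that none of these events occurs. The blocks $B_1$ and $B_N$ are empty, so they satisfy the covering condition. Let $2\le j\le N-1$ and $\mathrm{rep}_j(\alpha)\ne\alpha$. All differing coordinates have clocks above $t_{j-1}$, so the absence of event 3 gives $\Delta_jt_{j-1}\le\kappa$. The absence of event 4 then shows that at most one of them lies in $B_j$. Hence $\alpha$ is covered. ∎

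### Proof of Theorem 7

Take $\sigma$ to be a large constant multiple of $\lambda$, and give each run of Fast the failure probability $e^{-\sigma}$. Then $\kappa$ and $R$ are $O(\lambda)$. Each tree $T_r$ has depth $O(\lambda^4)$ and $O(K\lambda^4)$ vertices, and every accuracy requested is $2^{-\ell}$ with $1\le\ell\le I+1$.

Theorem 5 therefore applies with $O(\lambda^4)$ in place of $\lambda$, and with $W=O(dp+\lambda^4)$. One call $\mathrm{Est}(C,y,\varepsilon)$ makes $\varepsilon^{-2}\Gamma$ queries and, when it succeeds, takes time $dp\,\varepsilon^{-2}\Gamma$.

**Correctness.** There are at most $d+2$ lists, and the partitions for each are drawn independently of it. By Lemma 6, some member of a list is left uncovered with probability at most $K2^{-R}\le2^{-\sigma}$.

The pieces of a list are disjoint, and the conditions of Definition 1 are entrywise. Correct sketches of the pieces thus concatenate to a correct sketch of the list.

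Fast is run $d\,\theta^{-2}\lambda^{O(1)}$ times. A union bound over these runs, the lists and the event of Lemma 3 gives a failure probability of at most $\delta$. Otherwise, Lemma 3 shows that no list exceeds $K$ and that the output is a $\theta$-sketch of $\hat f$.

**Cost.** By Lemma 3, the sum of $\varepsilon^{-2}$ over all calls to Est is $d\,\theta^{-2}\lambda^{O(1)}$. The calls therefore make $d\,\theta^{-2}\Gamma$ queries and take time $d^2p\,\theta^{-2}\Gamma$.

For one list and one partition, sorting the strings block by block finds the representatives, the covered strings and the tree in time $Kd\,\lambda^{O(1)}$. Over all lists and partitions, this adds $d^2p\,\theta^{-2}\lambda^{O(1)}$.

**Nonadaptivity.** The partitions depend on the bound $K$, but not on the lists. The queries of Fast depend on the partitions, but not on the trees or on $f$. All queries can therefore be drawn before any answer is seen. ∎

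## B Median of Means

**Lemma 11.** Suppose that $\mathbb EZ^2\le1$, $\varepsilon\le1$ and $\sigma\ge1$. From $O(\sigma/\varepsilon^2)$ independent copies of $Z$, one can estimate $\mathbb EZ$ to within $\varepsilon/4$ with probability at least $1-e^{-\sigma}$.

*Proof.* By Chebyshev's inequality, a mean of $\lceil64/\varepsilon^2\rceil$ copies errs by more than $\varepsilon/4$ with probability at most $1/4$. Take the median of $\lceil8\sigma\rceil$ independent means. By Hoeffding's inequality, half or more of them err with probability at most $e^{-\sigma}$. ∎

## C Lower Bound on the Number of Queries

Let $\mu$ be uniform on $\{-1,1\}^d$, with the parity functions as basis, and let $2^{-d/4}\le\theta\le1/8$. Draw $\alpha$ uniformly at random, and put $f(x)=\psi_\alpha(x)\zeta(x)$. Here the $\zeta(x)$ are independent signs with mean $4\theta$.

By Hoeffding's inequality, $\hat f(\alpha)>3\theta$ and all other coefficients are below $\theta$ in magnitude, except with probability $2^{d+1}\exp(-2^d\theta^2/2)=o(1)$. In that case the largest entry of any $\theta$-accurate estimate of $\hat f$ identifies $\alpha$.

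Each query at a new point reveals a parity through a binary symmetric channel of capacity $O(\theta^2)$, and a repeated query reveals nothing new. By Fano's inequality, an algorithm that succeeds with probability $2/3$ needs $\Omega(d\,\theta^{-2})$ queries, even if it is adaptive.
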